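\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\C}{\mathbb C}
\newcommand{\lcm}{\operatorname{lcm}}

\newtheorem{Def}{Definition}
\newtheorem{example}{Example}
\newtheorem{Prop}{Proposition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Rational spectral units with finite order, without field theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral units carry a vector to the vectors homometric with it. Amiot classified the rational ones with finite order by means of cyclotomic fields and their Galois groups. We obtain the full classification directly from the congruence $Q(x)^p\equiv Q(x^p) \pmod p$, by applying an argument of Landau to the unit itself. The proof needs neither the irreducibility of the cyclotomic polynomials nor the list of roots of unity in a cyclotomic field. Both come out as consequences.
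\end{abstract}

\section{Introduction}

Let $n\ge1$ be an integer, and index the coordinates of $\C^n$ by the cyclic group $\Z_n$. A subset of $\Z_n$ is identified with its characteristic vector. Put $\omega=e^{2i\pi/n}$, and write $\mu_r$ for the group of complex $r^{th}$ roots of unity. The Fourier coefficients of $a\in\C^n$ are the values on $\mu_n$ of the polynomial $a(x)=a_0+a_1x+\dots+a_{n-1}x^{n-1}$. One calls $a$ and $b$ \emph{homometric} when $|a(z)|=|b(z)|$ for all $z\in\mu_n$. Phase retrieval asks for all the vectors homometric with a given one.

\begin{example}\label{pair}
In $\Z_8$, the sets $\{0,1,3,4\}$ and $\{0,1,2,5\}$ are homometric (see Example~\ref{pair2}). No translation or reflection exchanges them, since only the second has three consecutive elements.
\end{example}

Such pairs are conveniently described with matrices. Let $J$ be the cyclic shift, $(Ja)_r=a_{r-1}$, so that $J^n=I$.

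\begin{Def}
A \emph{circulant matrix} is a matrix $P(J)$ with $P\in\C[x]$. A \emph{spectral unit} is a unitary circulant matrix.
\end{Def}

The coefficients of $P$ may be taken from the first column of the matrix, so a circulant matrix with rational entries is $P(J)$ for some $P\in\Q[x]$. The vectors $v_z=(z^{-r})_{r\in\Z_n}$, $z\in\mu_n$, form an orthogonal basis of $\C^n$, and $Jv_z=zv_z$. This gives the usual dictionary.

\begin{Prop}\label{diag}
We have $P(J)v_z=P(z)v_z$ for $z\in\mu_n$. Thus $P(J)$ is determined by its eigenvalues $\xi_j=P(\omega^j)$, $j\in\Z_n$, and multiplying circulant matrices multiplies these eigenvalues. The matrix $P(J)$ is a spectral unit with finite order iff all the $\xi_j$ are roots of unity.
\end{Prop}

Rosenblatt \cite{Rosenblatt} showed that $a,b\in\Q^n$ are homometric iff $b=Ua$ for some rational spectral unit $U$; see \cite{Mandereau} for the musical applications. This motivates the study of the group $G_n$ of \emph{rational spectral units with finite order}, which Amiot \cite{Amiot} determined in three theorems. We keep his numbering and state the first two in the slightly sharper form that our proof gives.

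\begin{Thm}\label{order}
Let $P(J)\in G_n$. If $z\in\mu_n$ has order $d$, then $P(z)^{\lcm(2,d)}=1$. In particular every eigenvalue lies in $\mu_n$ for even $n$, and in $\mu_{2n}$ for odd $n$.
\end{Thm}

On the roots of a given order, a single signed monomial describes the unit.

\begin{Thm}\label{condition}
Let $P(J)\in G_n$. For each $d\mid n$ there are a sign $\varepsilon_d$ and an integer $a_d\ge0$ such that
\begin{equation}\label{monomial}
P(z)=\varepsilon_d\,z^{a_d}\qquad\text{for all $z$ of order $d$.}
\end{equation}
Consequently $\xi_0=\pm1$, and for all $j$ and all $k$ coprime with $n$,
\[
\xi_{kj}=\begin{cases}
-\xi_j^k&\text{if $n$ is odd, $k$ is even and $\xi_j^n=-1$,}\\
\phantom{-}\xi_j^k&\text{otherwise.}
\end{cases}
\]
\end{Thm}

The main theorem says that there is no other constraint.

\begin{Thm}\label{structure}
The map $U\mapsto(\xi_j)_{j\mid n}$, where $\xi_n=\xi_0$, is an isomorphism
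\[
G_n\ \simeq\ \prod_{j\mid n}\mu_{\lcm(2,\,n/j)}.
\]
In other words, these eigenvalues determine $U$, and they may be chosen independently as follows:
\begin{itemize}
\item for $n/j$ even, $\xi_j$ is an arbitrary power of $e^{2ij\pi/n}$;
\item for $n/j$ odd, $\xi_j$ is an arbitrary power of $e^{ij\pi/n}$, that is, plus or minus a power of $e^{2ij\pi/n}$. This includes $\xi_0=\pm1$, and every $j$ when $n$ is odd.
\end{itemize}
\end{Thm}

The proof in \cite{Amiot} rests on two classical facts:
\begin{itemize}
\item[(A)] the cyclotomic polynomials are irreducible over $\Q$, which gives the Galois group of $\Q(\omega)$;
\item[(B)] the roots of unity in $\Q(\omega)$ are the numbers $\pm\omega^a$, which is deduced from (A) by comparing degrees.
\end{itemize}
It goes on with the fixed field theorem, a lemma on differences of invertible residues, and separate arguments for even and odd $n$.

The shortest route we know from standard results is to write
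\[
\Q[x]/(x^n-1)\simeq\prod_{d\mid n}\Q(e^{2i\pi/d}),
\]
which is the cyclic case of \cite{PerlisWalker} and depends on (A), and then to quote (B) for each factor. This leaves the whole difficulty inside (A) and (B), which follow from the theorems in a few lines (Remark~\ref{classical}). Written out in the usual way, that route needs minimal polynomials, Gauss's lemma and an argument modulo $p$ for (A), then field degrees and Euler's totient formula for (B), and finally the Chinese remainder theorem.

We keep just one of these steps: the argument modulo $p$, in the form used by Landau to prove (A) \cite{Landau,Weintraub}. Landau applies it to a minimal polynomial. Applied to the unit itself, it yields \eqref{monomial} directly, and the other steps become unnecessary. Besides Prop.~\ref{diag} and unique factorization of integers, we use only the multinomial theorem and Fermat's little theorem.

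\section{Examples}

\begin{example}
For $n=12$, the orders $d=1,2,3,4,6,12$ contribute cyclic factors of sizes $2,2,6,4,6,12$, so $|G_{12}|=6912$. For $n=15$ the sizes are $2,6,10,30$, so $|G_{15}|=3600$. These are the values found in \cite{Amiot}.
\end{example}

\begin{example}\label{prime}
Let $n$ be an odd prime, and let $M$ be the matrix with all entries $1/n$. The $4n$ elements of $G_n$ are $\pm J^a$ and $\pm(J^a-2M)$, $0\le a<n$.

For $P(J)=I-2M$ we have $P(1)=-1$, and $P(z)=1$ on the rest of $\mu_n$. So the identity $P(z^k)=P(z)^k$ fails for $k=2$ (at $z=1$) and for $k=n$ (at $z=\omega$). This is why small primes are excluded in Lemma~\ref{power} below.
\end{example}

\begin{example}\label{pair2}
The sets of Example~\ref{pair} have polynomials $a(x)=1+x+x^3+x^4$ and $b(x)=1+x+x^2+x^5$. One checks that $b(z)=z\,a(z)$ when $z^4=1$, and $b(z)=z^7a(z)$ when $z^4=-1$. Hence $b=Ua$, where
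\[
U=J\,\frac{I+J^4}2+J^7\,\frac{I-J^4}2=\frac{J-J^3+J^5+J^7}2\in G_8 .
\]
Formula \eqref{formula} below glues signed shifts in the same way to give every element of $G_n$.
\end{example}

\section{Proofs}

\subsection{Proof of Thm.~\ref{order}}\label{first}

Let $U=P(J)$ with $P\in\Q[x]$, and suppose that $U^m=I$, where $m\ge1$.

\begin{Lemma}\label{power}
There is a bound $B$ such that, for every $k\ge1$ with no prime factor $\le B$,
\begin{equation}\label{frob}
P(z^k)=P(z)^k\qquad\text{for all }z\in\mu_n .
\end{equation}
\end{Lemma}

Write $P=Q/q$ with $Q\in\Z[x]$ and $q$ a positive integer. The rational matrices
\[
\Delta_k=P(J)^k-P(J^k),\qquad k\ge1,
\]
are finite in number, because $\Delta_{k+mn}=\Delta_k$. Write their entries in lowest terms, and choose $B\ge q$ bounding the absolute values of all the numerators.

Let $p>B$ be prime. The multinomial theorem and Fermat's little theorem give $Q(x)^p\equiv Q(x^p)$ and $q^{p-1}\equiv1$ modulo $p$. Hence
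\[
q^p\Delta_p=Q(J)^p-q^{p-1}Q(J^p)
\]
has all its entries in $p\Z$. Since $p\nmid q$, the numerators in $\Delta_p$ are multiples of $p$. They are smaller than $p$ in absolute value, so $\Delta_p=0$. Applying $\Delta_p$ to $v_z$ gives \eqref{frob} for $k=p$.

If \eqref{frob} holds for $k$ and for $l$, then $P(z^{kl})=P(z^k)^l=P(z)^{kl}$, so it holds for $kl$. As the case $k=1$ is trivial, the Lemma is proved.

\medskip
Now let $z,w\in\mu_n$ have the same order $d$ (possibly $w=z$), and put $D=\lcm(2,d)$. We shall reach $w$ from $z$ by two exponents that differ by $D$ and are both allowed in the Lemma.

Let $R$ be the product of the primes $\le B$ that do not divide $D$. Then $z^R$ has order $d$, so $w=z^{tR}$ for some $t\ge1$ coprime with $d$. We may take $t$ odd: if it is even, then $d$ is odd and we replace $t$ by $t+d$. Thus $s=tR$ is coprime with $D$, and $w=z^s$.

A prime $p\le B$ that divides $D$ does not divide $s$. Any other prime $p\le B$ divides $s$, and does not divide $2D$ because $D$ is even. In both cases $p$ divides neither $s+D$ nor $s+2D$. Since $z^{s+D}=w=z^{s+2D}$, the Lemma gives
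\[
P(z)^{s+D}=P(w)=P(z)^{s+2D}.
\]
As $P(z)\ne0$, we conclude that
\begin{equation}\label{key}
P(z)^D=1\qquad\text{and}\qquad P(w)=P(z)^s .
\end{equation}
The first equality proves Thm.~\ref{order}, since $D$ divides $\lcm(2,n)$.

\subsection{Proof of Thm.~\ref{condition}}\label{second}

Fix $z$ of order $d$. The group $\mu_D$ is generated by $z$ if $d$ is even and by $-z$ if $d$ is odd, so it consists of the numbers $\pm z^a$. By \eqref{key} we can therefore write $P(z)=\varepsilon_dz^{a_d}$. For any $w$ of order $d$ the exponent $s$ above is odd, whence
\[
P(w)=(\varepsilon_dz^{a_d})^s=\varepsilon_dw^{a_d}.
\]
This is \eqref{monomial}. In particular $\xi_0=\varepsilon_1$.

If $k$ is coprime with $n$, then $\omega^j$ and $\omega^{kj}$ have the same order $d$, and \eqref{monomial} gives $\xi_{kj}=\varepsilon_d^{\,k-1}\xi_j^k$. For odd $k$ the sign is $+1$. For even $k$, the integer $n$ is odd and the sign is $\varepsilon_d=\xi_j^n$. These are the stated relations.

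\subsection{Proof of Thm.~\ref{structure}}

For $j\mid n$, the root $\omega^j$ has order $d=n/j$. So the map takes its values in the stated product by Thm.~\ref{order}, and it is a homomorphism by Prop.~\ref{diag}. If $\xi_j=1$ for all $j\mid n$, then \eqref{key} with $z=\omega^j$ shows that $P=1$ on all of $\mu_n$, so $U=I$. Hence the map is injective.

For surjectivity, define for each $d\mid n$ the rational polynomials
\[
A_d(x)=\frac dn\sum_{r=0}^{n/d-1}x^{dr},\qquad
E_d=A_d\prod_{c\mid d,\ c<d}(1-A_c).
\]
Let $z\in\mu_n$. Summing the geometric progression gives $A_d(z)=1$ if $z^d=1$, and $A_d(z)=0$ otherwise. Hence $E_d(z)=1$ if $z$ has order exactly $d$, and $E_d(z)=0$ otherwise.

Write the value prescribed for $\xi_{n/d}$ as $\varepsilon_d(\omega^{n/d})^{a_d}$, with $\varepsilon_d=\pm1$ and $a_d\ge0$, and set
\begin{equation}\label{formula}
P(x)=\sum_{d\mid n}\varepsilon_d\,x^{a_d}E_d(x)\in\Q[x].
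\end{equation}
This polynomial satisfies \eqref{monomial}. So $P(J)$ has the prescribed eigenvalues, and it lies in $G_n$ by Prop.~\ref{diag}. The proof of Thm.~\ref{structure} is complete.

\begin{remark}
Amiot also proves a converse to Thm.~\ref{condition}: any numbers $\xi_j\in\mu_{\lcm(2,n)}$, $j\in\Z_n$, satisfying its relations are the eigenvalues of an element of $G_n$. This is contained in the above. Indeed the function $\omega^j\mapsto\xi_j$ does not vanish and satisfies \eqref{frob} with $B=2n$. Nothing else was used in Sections~\ref{first} and~\ref{second} to pass from the Lemma to \eqref{monomial}, so \eqref{formula} supplies the unit.
\end{remark}

\begin{remark}\label{classical}
Facts (A) and (B) are now corollaries. Let $g$ be the minimal polynomial of $\omega$ over $\Q$, and write $x^n-1=gh$. The two factors are coprime, because $x^n-1$ has simple roots. Given $S\in\Q[x]$ with $S(\omega)^m=1$, choose $P\in\Q[x]$ with $P\equiv S\pmod g$ and $P\equiv1\pmod h$. Then $P^m\equiv1\pmod{x^n-1}$, so $P(J)\in G_n$. Thm.~\ref{condition} gives $S(\omega)=P(\omega)=\pm\omega^a$, which is (B).

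Now take $S=-1$. By \eqref{key} with $z=\omega$, we have $P(w)=-1$ for every $w$ of order $n$. But $P=1$ at the roots of $h$. So every such $w$ is a root of $g$, which is (A).
\end{remark}

\section*{Acknowledgements}

The classification is Amiot's, and so is the idea of bounding the order of an eigenvalue by comparing two exponents \cite[\S3.3]{Amiot}. Two devices are taken from Landau's proof of (A) \cite{Landau}, of which \cite{Weintraub} gives an account: using a finite set of possible errors to turn a congruence modulo a large prime into an equality, and using a product of small primes to build an exponent free of them. The $E_d(J)$ are the classical idempotents of the rational group algebra of $\Z_n$. The contribution of this note is to apply Landau's argument to $P(J)^k-P(J^k)$, with the two exponents $s+D$ and $s+2D$. We have not seen this done elsewhere.

\end{document}
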